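# Sharp tolerances for the inexact Newton method with LSQR steps and feasible inexact projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method with feasible inexact projections for constrained smooth and nonsmooth equations, when its linear systems are solved by LSQR. The known theory requires a regular solution and a forcing term that shrinks as the condition number or the projection tolerance $\theta$ grows. We show that these restrictions can be removed. For each fixed forcing term in $(0,1)$, the method is locally convergent on all regular semismooth problems if and only if $\theta\le 1/2$. Above this value, it can cycle on a diagonal linear system in three unknowns. For $\theta\le1/2$, regularity can be replaced by error bounds on the feasible set, and for piecewise affine equations it can be dropped altogether. We also determine the exact worst-case linear rate at isolated solutions of semismooth equations.

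## 1 Introduction

Complementarity problems, optimality systems and absolute value equations all lead to problems of the form
$$
x\in C,\qquad f(x)=0, \tag{1}
$$
where $f:\Omega\to\mathbb R^p$ is locally Lipschitz continuous on an open set $\Omega\subseteq\mathbb R^n$, and $C\subset\Omega$ is closed and convex. For $p=n$, de Oliveira and Ferreira [6] proposed the *inexact Newton-InexP method*, building on [7, 11]. Given $x_k\in C$ and a Clarke generalized Jacobian $V_k$ of $f$ at $x_k$, it finds a point $y_k$ with
$$
\|f(x_k)+V_k(y_k-x_k)\|\le\eta_k\|f(x_k)\|, \tag{2}
$$
and then projects $y_k$ onto $C$ with relative tolerance $\theta_k$. They proved local convergence to a solution $\bar x$ at which $f$ is semismooth and regular, provided that $\eta_k<\eta$ and $\theta_k<\theta$, where
$$
\theta<\frac12,\qquad \eta<\frac{1}{\lambda\Gamma}\,\frac{1-\sqrt{2\theta}}{1+\sqrt{2\theta}}. \tag{3}
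$$
Here $\Gamma$ is a Lipschitz constant of $f$ at $\bar x$, and $\lambda$ bounds the inverses of the generalized Jacobians there. Thus the linear systems must be solved accurately if the problem is ill conditioned or the projection is crude. This contrasts with the smooth unconstrained case, where any $\eta<1$ suffices [8].

The experiments in [6] compute $y_k$ by LSQR [17], but the analysis uses only (2). We ask *for which pairs $(\eta,\theta)$ the method with LSQR is locally convergent*. For constant parameters and $0<\eta<1$, the answer on the class of problems of [6] is exactly
$$
0<\eta<1,\qquad 0\le\theta\le\tfrac12 .
$$
Both the condition number and the trade-off between the tolerances disappear (Theorem 6). The constant $1/2$ remains: for every $\theta>1/2$ and every $\eta\in(0,1)$, there is a nonsingular linear system on a polytope in $\mathbb R^3$ on which the method can cycle arbitrarily close to the solution (Theorem 10). The linear solver matters, since with GMRES the dependence on the condition number is real even for exact projections (Theorem 12).

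The same analysis removes the regularity assumption, a direction suggested in the conclusions of [6]. The matrices $V_k$ may be singular or rectangular, and no regularization is added. We obtain linear convergence to nonisolated solutions of piecewise smooth equations under error bounds on $C$ (Theorem 8). For piecewise affine equations, including the test problems of [6] with an arbitrary matrix, the method converges near every solution (Theorem 9).

The closest earlier results concern projected Levenberg–Marquardt methods for smooth equations. They converge fast under an error bound on a full neighborhood of a solution, with exact [15] or increasingly accurate feasible [10] projections. Linear convergence was proved under a pair of error bounds with approximate projections in [2], and on the basis of the constrained error bound with exact projections in [1]. For piecewise smooth equations, the theory surveyed in [9] gives quadratic rates for methods that keep the constraint in the subproblem, assuming that the feasible zeros of each active piece solve (1). For $p=1$, the LSQR step is Polyak's subgradient step [18], whose linear convergence under an error bound and a uniform semismoothness condition is proved in [4]. Our piecewise smooth results need neither of these last two assumptions on the pieces or on uniformity, but they give only a linear rate. Unconstrained inexact semismooth Newton methods go back to [16].

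Our starting point is that conjugate gradients decrease the Euclidean error [13]. Hanke [12] extended this property to perturbed data and used it to analyze a truncated Newton method for ill-posed problems; see also [19]. In our notation, his argument requires a relative linearization error below $\eta_k^2/2$. We compare only the first and last inner iterates and find that $\eta_k/2$ suffices. We also measure the decrease by the length of the whole step, which is what pays for the inexact projection.

Section 2 collects notation and the results that we quote. Section 3 presents the method and a general convergence theorem, which Section 4 applies to three classes of equations. Section 5 shows that the results are sharp, and Section 6 contains final remarks.

## 2 Notations and definitions

All vector norms are Euclidean, and matrix norms are the induced ones. We write $B_\delta(x)$ for the open ball, $\partial f(x)$ for the Clarke generalized Jacobian [5], and
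$$
S:=\{x\in C:\ f(x)=0\}
$$
for the solution set of (1).

**Definition 1.** The function $f$ is *semismooth* at $\bar x$ if it is directionally differentiable there and
$$
\sup_{V\in\partial f(x)}\|f(\bar x)-f(x)-V(\bar x-x)\|=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x .
$$
It is *regular* at $\bar x$ if $p=n$ and all matrices in $\partial f(\bar x)$ are nonsingular.

**Definition 2.** A continuous function $f$ is *piecewise smooth* on an open set $U\subseteq\Omega$ if there are continuously differentiable *pieces* $f_1,\dots,f_N:\Omega\to\mathbb R^p$ such that $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x\in U$. It is *piecewise affine* if $U=\mathbb R^n$ and the pieces are affine.

We use two standard facts. First, a piecewise smooth function is locally Lipschitz continuous and satisfies
$$
\partial f(x)\subseteq\operatorname{co}\{f_i'(x):\ f_i(x)=f(x)\},\qquad x\in U; \tag{4}
$$
see [21, Chapter 4]. Second, let $g$ be piecewise affine, let $C$ be polyhedral, and let $Z:=\{x\in C: g(x)=0\}$ be nonempty. Robinson's theorem on polyhedral multifunctions [20] gives $\ell_0>0$ such that
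$$
\operatorname{dist}(x,Z)\le\ell_0\|g(x)\|\qquad\text{for all }x\in C\text{ with }\|g(x)\|\text{ small enough}. \tag{5}
$$

**Definition 3.** Let $V\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$. Set $\mathcal K_0:=\{0\}$ and
$$
\mathcal K_j:=\operatorname{span}\{(V^TV)^iV^Tb:\ 0\le i<j\}.
$$
The *$j$-th LSQR iterate* $s^j$ for the system $Vs=b$ is the minimizer of $\|b-Vs\|$ over $\mathcal K_j$.

**Remark 1.** These are the iterates of LSQR [17] in exact arithmetic, started at zero and without preconditioning. They are unique because $V$ is injective on the range of $V^T$. By optimality, $V^T(b-Vs^j)$ is orthogonal to $\mathcal K_j$, and it clearly belongs to $\mathcal K_{j+1}$. Since $\mathcal K_{n+1}=\mathcal K_n$, the iterate $s^n$ minimizes $\|b-Vs\|$ over $\mathbb R^n$.

## 3 Inexact Newton-InexP method with LSQR steps

This section states the method and proves a general convergence theorem. We first recall the projection used in [6, 7].

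**Definition 4.** For $x\in C$, $y\in\mathbb R^n$ and $\theta\ge0$, the set of *feasible inexact projections* of $y$ onto $C$ is
$$
P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all }z\in C\}.
$$

This set contains the exact projection of $y$. The next estimate refines those of [6, Lemma 1] and [10, Proposition 1] when the comparison point is feasible.

**Lemma 1.** *If $w\in P_C(y,x,\theta)$ and $z\in C$, then*
$$
2\|w-z\|\le\|y-z\|+\sqrt{\|y-z\|^2+4\theta\|y-x\|^2}.
$$

*Proof.* We have $\langle y-w,z-w\rangle=\|w-z\|^2-\langle y-z,w-z\rangle$. Hence $\|w-z\|^2-\|y-z\|\,\|w-z\|\le\theta\|y-x\|^2$, and it remains to solve this quadratic inequality. ∎

The following lemma contains everything that the convergence proofs need about LSQR. It makes no assumption on the rank of $V$.

**Lemma 2.** *Let $b\neq0$, $0\le\eta<1$ and $0\le\nu\le1$. Suppose that $e\in\mathbb R^n$ satisfies $\|b-Ve\|\le\nu\eta\|b\|$. Then there is a first index $m\ge1$ with $\|b-Vs^m\|\le\eta\|b\|$, and there is a number $W$ such that*
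$$
\|s^m\|^2\le W,\qquad \langle s^m,e\rangle\ge(1-\nu)W,\qquad \|V\|^2W\ge\big(1+(m-1)\eta^2\big)\|b\|^2. \tag{6}
$$

*Proof.* Put $r_j:=b-Vs^j$, $g_j:=V^Tr_j$ and $\omega_j:=\|r_j\|^2$. Since $\|r_n\|\le\|b-Ve\|\le\eta\|b\|<\|r_0\|$, the index $m$ exists.

For $j<m$ we have $\omega_j>\omega_m$, so $s^j$ is not a least squares solution and $g_j\ne0$. By Remark 1, the vectors $g_0,\dots,g_{m-1}$ form an orthogonal basis of $\mathcal K_m$. For $i\le j$ we have $\langle r_i-r_j,r_j\rangle=\langle s^j-s^i,g_j\rangle=0$, that is, $\langle r_i,r_j\rangle=\omega_j$.

Let $j<m$. Then $\|b-Ve\|\le\nu\|r_j\|$, and therefore
$$
\langle g_j,s^m\rangle=\langle r_j,r_0-r_m\rangle=\omega_j-\omega_m>0,
$$
$$
\langle g_j,e\rangle=\omega_j-\langle r_j,b-Ve\rangle\ge(1-\nu)\omega_j .
$$
Expanding $s^m$ in the orthogonal basis, we obtain the first two inequalities in (6) with
$$
W:=\sum_{j<m}\frac{\omega_j(\omega_j-\omega_m)}{\|g_j\|^2}.
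$$
Finally, $s^j+g_j/\|V\|^2\in\mathcal K_m$ for $j<m$, so
$$
\omega_m\le\Big\|r_j-\frac{Vg_j}{\|V\|^2}\Big\|^2\le\omega_j-\frac{\|g_j\|^2}{\|V\|^2}.
$$
Thus $\|V\|^2W\ge\sum_{j<m}\omega_j$. Since $\omega_0=\|b\|^2$ and $\omega_j>\eta^2\|b\|^2$ for $j<m$, the third inequality follows. ∎

We now state the method of [6] with its linear solver specified.

---

**Algorithm 1. Inexact Newton-InexP method with LSQR steps**

**Step 0.** Choose $x_0\in C$ and set $k=0$.

**Step 1.** Stop if $f(x_k)=0$. Otherwise, select $V_k\in\partial f(x_k)$ and $\eta_k\in[0,1)$. Apply LSQR to $V_ks=-f(x_k)$, up to the first index $m_k$ for which $y_k:=x_k+s^{m_k}$ satisfies (2).

**Step 2.** Select $\theta_k\ge0$. Put $x_{k+1}=y_k$ if $y_k\in C$. Otherwise, take any $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

---

**Remark 2.** An iteration is *well defined* if $m_k$ exists. In both cases of Step 2 we have $x_{k+1}\in P_C(y_k,x_k,\theta_k)$. A run that stops has found a solution. We count it as convergent, and the estimates below refer to the iterations actually performed.

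The rate of convergence is described by the function
$$
\psi_{\theta,\nu}(t):=\frac12\Big(\sqrt{1-(1-2\nu)t}+\sqrt{1-(1-2\nu-4\theta)t}\Big),\qquad 0\le t\le\frac1{1-2\nu},
$$
where $\theta\ge0$ and $0\le\nu<1/2$. For $\kappa\ge1$ we also set
$$
\theta_*(\kappa):=\frac{1}{1+\sqrt{1-\kappa^{-2}}}>\frac12 .
$$

**Lemma 3.** *The function $\psi=\psi_{\theta,\nu}$ has the following properties.*

*(a) If $\theta+\nu\le1/2$, then $\psi$ decreases strictly from $\psi(0)=1$.*

*(b) If $0<t_0\le t$, then $1-\psi(t)\ge(t/t_0)(1-\psi(t_0))$.*

*(c) The numbers $\psi_{\theta,0}(\kappa^{-2})-1$ and $\theta-\theta_*(\kappa)$ have the same sign. In particular, if $\theta<\theta_*(\kappa)$, then $\psi_{\theta,\nu}(\kappa^{-2})<1$ for all small $\nu\ge0$.*

*Proof.* The function $\psi$ is strictly concave, with $\psi(0)=1$ and $\psi'(0)=\theta+\nu-1/2$. This gives (a) and (b). For (c), put $c:=\sqrt{1-\kappa^{-2}}$. Then $\psi_{\theta,0}(\kappa^{-2})$ is the larger root of $X^2-cX-\theta(1-c^2)$, and the other root is nonpositive. The value of this polynomial at $X=1$ is $(1-c)(1-\theta(1+c))$, which gives the sign. The last claim follows by continuity in $\nu$. ∎

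Combining Lemmas 1 and 2, we can estimate one iteration.

**Lemma 4.** *Let $x_k\in C\setminus S$, $\theta_k\le\theta$ and $0\le\nu<1/2$. Suppose that $z\in C$ satisfies*
$$
\|f(x_k)+V_k(z-x_k)\|\le\nu\eta_k\|f(x_k)\|. \tag{7}
$$
*Then iteration $k$ is well defined, and $\|x_{k+1}-z\|\le\psi_{\theta,\nu}(t)\|x_k-z\|$ for some $t$ in the domain of $\psi_{\theta,\nu}$ with*
$$
t\ge\big(1+(m_k-1)\eta_k^2\big)\frac{\|f(x_k)\|^2}{\|V_k\|^2\|x_k-z\|^2}. \tag{8}
$$

*Proof.* By (7), $V_k\neq0$ and $z\ne x_k$. Apply Lemma 2 with $b=-f(x_k)$ and $e=z-x_k$, and put $t:=W/\|e\|^2$. Then $m_k$ exists and (8) holds. The step $s=y_k-x_k$ satisfies $\|s\|^2\le t\|e\|^2$ and
$$
0\le\|y_k-z\|^2=\|e\|^2-2\langle s,e\rangle+\|s\|^2\le\big(1-(1-2\nu)t\big)\|e\|^2 .
$$
Hence $t$ lies in the domain of $\psi_{\theta,\nu}$, and Lemma 1 completes the proof. ∎

**Remark 3.** Suppose that the left side of (7) equals $\omega\|f(x_k)\|$ and that $\eta_k>0$. By Lemmas 3(a) and 4, the distance to $z$ decreases whenever
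$$
\theta_k+\omega/\eta_k<1/2 .
$$
This reverses the trade-off in (3): a cruder projection is compensated by a *larger* forcing term.

At nonisolated solutions of a nonsmooth equation, the linearization at $x$ need not be accurate at all nearby solutions. We therefore single out those at which it is.

**Definition 5.** Let $\epsilon\ge0$ and $0\le\mu\le1$. A point $z\in S$ is an *$(\epsilon,\mu)$-anchor* of $x\in C$ if
$$
\|f(u)+V(z-u)\|\le\epsilon\|u-z\|^{1+\mu}
$$
for all $u\in C$ with $\|u-z\|\le\|x-z\|$ and all $V\in\partial f(u)$. We denote by $D(x)$ the infimum of $\|x-z\|$ over these anchors.

Clearly $D(x)\ge\operatorname{dist}(x,S)$, and every solution is its own anchor. Moreover, an anchor $z$ of $x$ is also an anchor of each $u\in C$ with $\|u-z\|\le\|x-z\|$. We can now prove the general convergence result.

**Theorem 5.** *Let $\bar x\in S$ and $r,\ell,\Gamma>0$. Suppose that, for every $x\in C\cap B_r(\bar x)$, all matrices in $\partial f(x)$ have norm at most $\Gamma$, and $x$ has an $(\epsilon,\mu)$-anchor $z$ with*
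$$
\|x-z\|\le\ell\|f(x)\|. \tag{9}
$$
*Put $\kappa:=\max\{1,\ell\Gamma\}$, and let $\theta\ge0$ and $0\le\nu<1/2$ satisfy $\rho:=\psi_{\theta,\nu}(\kappa^{-2})<1$. Run Algorithm 1 with*
$$
\theta_k\le\theta,\qquad \nu\eta_k\ge\epsilon\ell^{1+\mu}\|f(x_k)\|^\mu, \tag{10}
$$
*from a point $x_0\in C$ such that $\|x_0-\bar x\|+2\ell\|f(x_0)\|/(1-\rho)<r$. Then all iterations are well defined, the iterates remain in $C\cap B_r(\bar x)$, and*
$$
D(x_{k+1})\le\Big[1-(1-\rho)\big(1+(m_k-1)\eta_k^2\big)\Big]D(x_k)\le\rho D(x_k). \tag{11}
$$
*Moreover, $\{x_k\}$ converges to some $x_*\in S$, with $\|x_k-x_*\|\le2\rho^kD(x_0)/(1-\rho)$.*

*Proof.* Suppose that $x_k\in C\cap B_r(\bar x)$ is not a solution, and let $z$ be any anchor of $x_k$ satisfying (9). By (10),
$$
\|f(x_k)+V_k(z-x_k)\|\le\epsilon\ell^{1+\mu}\|f(x_k)\|^{1+\mu}\le\nu\eta_k\|f(x_k)\|.
$$
Thus Lemma 4 applies. By (8) and (9), the number $t$ satisfies $\kappa^2t\ge1+(m_k-1)\eta_k^2$. Lemma 3(b) with $t_0=\kappa^{-2}$ then gives
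$$
\|x_{k+1}-z\|\le\Big[1-(1-\rho)\big(1+(m_k-1)\eta_k^2\big)\Big]\|x_k-z\|.
$$
In particular, $z$ is an anchor of $x_{k+1}$, and $\|x_{k+1}-x_k\|\le2\|x_k-z\|$. The infimum of $\|x_k-z\|$ over the anchors satisfying (9) is $D(x_k)$. Hence (11) holds, and $\|x_{k+1}-x_k\|\le2D(x_k)$.

If $x_0,\dots,x_k\in B_r(\bar x)$, these inequalities yield
$$
\|x_{k+1}-\bar x\|\le\|x_0-\bar x\|+2D(x_0)\sum_{j\le k}\rho^j<r,
$$
because $D(x_0)\le\ell\|f(x_0)\|$. By induction, all iterates lie in $B_r(\bar x)$. Summing the bounds $\|x_{k+1}-x_k\|\le2\rho^kD(x_0)$ proves convergence at the stated rate. The limit belongs to the closed set $S$, since $\operatorname{dist}(x_k,S)\le D(x_k)\to0$. ∎

**Remark 4.** The condition on $x_0$ holds at all points of $C$ close enough to $\bar x$. Inequality (11) also bounds the inner work. Suppose that $\eta_k\ge\underline\eta>0$. The bracket in (11) then lies between $0$ and $1-(1-\rho)\underline\eta^2m_k$. Consequently, reducing $D$ by a factor $\tau\in(0,1)$ takes at most
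$$
\frac{1+\ln(1/\tau)}{(1-\rho)\,\underline\eta^2}
$$
LSQR iterations in total. This bound involves neither the dimension nor the smallest nonzero singular values of the matrices $V_k$.

## 4 Special cases

We now apply the results of Section 3 to three classes of equations. The first contains all the problems covered by the semismooth and Hölder theorems of [6].

### 4.1 Under a semismoothness condition

**Theorem 6.** *Let $f$ be semismooth at $\bar x\in S$. Suppose that, for all $x\in C$ near $\bar x$ and all $V\in\partial f(x)$,*
$$
\|x-\bar x\|\le\ell\|f(x)\|,\qquad\|V\|\le\Gamma. \tag{12}
$$
*Put $\kappa:=\max\{1,\ell\Gamma\}$. Let $0<\underline\eta<1$ and $0\le\theta<\theta_*(\kappa)$; in particular, $\theta=1/2$ is allowed. Then there is $\delta>0$ such that every run of Algorithm 1 with $x_0\in C\cap B_\delta(\bar x)$, $\underline\eta\le\eta_k<1$ and $\theta_k\le\theta$ is well defined and converges $Q$-linearly to $\bar x$. If the run is infinite, then*
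$$
\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\frac12\left(\sqrt{1-\frac1{\kappa^2}}+\sqrt{1-\frac{1-4\theta}{\kappa^2}}\right). \tag{13}
$$

*Proof.* By Lemma 3(c), we can choose $\nu\in(0,1/2)$ with $\psi_{\theta,\nu}(\kappa^{-2})<1$. Put $\epsilon:=\nu\underline\eta/\ell$ and $\mu:=0$, so that (10) holds. Choose $r$ such that (12) and $\|f(x)+V(\bar x-x)\|\le\epsilon\|x-\bar x\|$ hold for all $x\in C\cap B_{2r}(\bar x)$ and $V\in\partial f(x)$.

Then $\bar x$ is the only solution in $B_{2r}(\bar x)$, and it is an anchor of every $x\in C\cap B_r(\bar x)$. Hence $D(x)=\|x-\bar x\|$ for these $x$, and Theorem 5 gives $Q$-linear convergence with factor $\psi_{\theta,\nu}(\kappa^{-2})$. For any smaller $\nu>0$, the same argument applies to a tail of the sequence. Letting $\nu\downarrow0$ proves (13). ∎

**Remark 5.** If $f$ is semismooth and regular at $\bar x$, then the inverses of the matrices $V\in\partial f(x)$ are uniformly bounded for $x$ near $\bar x$; see [6, Section 4.1]. Since
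$$
\|x-\bar x\|\le\|V^{-1}\|\big(\|f(x)\|+o(\|x-\bar x\|)\big),
$$
condition (12) follows. The converse fails, as Example 1 below shows. The right side of (13) is at most $1-(1/2-\theta)\kappa^{-2}$, and for $\theta=1/2$ it equals $1-\kappa^{-4}/8+O(\kappa^{-8})$.

### 4.2 Under a piecewise smoothness condition

Let $f$ be piecewise smooth near $\bar x\in S$. After discarding the pieces that are inactive at $\bar x$, we may assume that $f_i(\bar x)=0$ for $i=1,\dots,N$. For a nonempty set $I\subseteq\{1,\dots,N\}$, put
$$
S_I:=\{z\in S:\ f_i(z)=0\text{ for all }i\in I\}.
$$
We assume that there is $\ell_0>0$ such that, for all such $I$ and all $x\in C$ near $\bar x$,
$$
\operatorname{dist}(x,S_I)\le\ell_0\max\Big\{\|f(x)\|,\ \max_{i\in I}\|f_i(x)\|\Big\}. \tag{14}
$$
For smooth $f$, this is just the constrained error bound $\operatorname{dist}(x,S)\le\ell_0\|f(x)\|$. We first show that (14) produces anchors.

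**Lemma 7.** *Assume (14). Let $\Gamma>\max_i\|f_i'(\bar x)\|$ and $\ell:=\ell_0(1+4\ell_0\Gamma)^{N-1}$. For every $\epsilon>0$, each $x\in C$ close enough to $\bar x$ has an $(\epsilon,0)$-anchor satisfying (9). If the derivatives $f_i'$ are Hölder continuous near $\bar x$, with constant $L\ge0$ and exponent $\mu\in(0,1]$, the same holds with an $(L,\mu)$-anchor.*

*Proof.* Choose a ball $U$ around $\bar x$ on which $f$ is a selection of the pieces, $\|f_i'\|\le\Gamma$ for all $i$, and (14) holds at feasible points. By (4), both $f$ and the pieces are $\Gamma$-Lipschitz on $U$.

Let $x\in(C\cap U)\setminus S$ and $M:=1+4\ell_0\Gamma$. Consider the $N$ disjoint intervals
$$
\big(M^j\|f(x)\|,\ M^{j+1}\|f(x)\|\big],\qquad j=0,\dots,N-1 .
$$
One of the $N$ numbers $\|f_i(x)\|$ equals $\|f(x)\|$ and lies in none of them. Hence one of the intervals, say $(\tau,M\tau]$, contains none of these numbers. Put $I:=\{i:\|f_i(x)\|\le\tau\}$, and let $z$ be a point of $S_I$ nearest to $x$. Then
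$$
\|x-z\|\le\ell_0\tau\le\ell\|f(x)\|.
$$

Take $u\in C$ with $\|u-z\|\le\|x-z\|$. Then $\|u-x\|\le2\ell_0\tau\le 2\ell\|f(x)\|$. Thus $u$ and $z$ tend to $\bar x$ uniformly as $x\to\bar x$, and we may assume that they lie in $U$. If $f_i(u)=f(u)$, then
$$
\|f_i(x)\|\le\|f(x)\|+2\Gamma\|u-x\|\le M\tau .
$$
By the choice of $\tau$, this forces $i\in I$. Therefore $f_i(z)=0$, and
$$
f(u)+f_i'(u)(z-u)=\int_0^1\big[f_i'(u)-f_i'(u+t(z-u))\big](z-u)\,dt .
$$
For $x$ close enough to $\bar x$, the integral has norm at most $\epsilon\|u-z\|$. In the Hölder case, its norm is at most $L\|u-z\|^{1+\mu}$. By (4), these bounds extend to every $V\in\partial f(u)$. ∎

**Theorem 8.** *Let $f$ be piecewise smooth near $\bar x\in S$, and assume (14). Let $\theta_k\le1/2$ for all $k$.*

*(a) For every $\underline\eta\in(0,1)$, each run of Algorithm 1 with $\underline\eta\le\eta_k<1$ that starts close enough to $\bar x$ is well defined and converges $R$-linearly to a solution of (1).*

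*(b) If the derivatives of the pieces are Hölder continuous near $\bar x$ with exponent $\mu\in(0,1]$, there is $c\ge0$ such that the same conclusion holds whenever $c\|f(x_k)\|^\mu\le\eta_k<1$. For affine pieces, one can take $c=0$.*

*Proof.* Take $\ell$ and $\Gamma$ from Lemma 7, and put $\kappa:=\max\{1,\ell\Gamma\}$. By (4), $\Gamma$ bounds the generalized Jacobians near $\bar x$. By Lemma 3(c), there is $\nu\in(0,1/2)$ with $\psi_{1/2,\nu}(\kappa^{-2})<1$. For (a), apply Lemma 7 and Theorem 5 with $\epsilon=\nu\underline\eta/\ell$ and $\mu=0$. For (b), apply them with $\epsilon=L$ and $c=L\ell^{1+\mu}/\nu$. ∎

**Remark 6.** For smooth $f$, the anchor in Lemma 7 is a nearest solution and $\ell=\ell_0$. Thus $\operatorname{dist}(x_k,S)$ decreases $Q$-linearly under the constrained error bound alone. A superlinear rate cannot be expected in general, since for affine $f$ and $\eta_k=\theta_k=0$ the method consists of alternating projections onto $f^{-1}(0)$ and $C$.

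### 4.3 Piecewise affine equations

For this class, neither an error bound nor a lower bound on the forcing terms needs to be assumed.

**Theorem 9.** *Let $f$ be piecewise affine, and let $\bar x$ be any solution of (1). There is $\delta>0$ such that every run of Algorithm 1 with $x_0\in C\cap B_\delta(\bar x)$, $0\le\eta_k<1$ and $0\le\theta_k\le1/2$ is well defined and converges to a solution of (1). If $C$ is polyhedral, the convergence is $R$-linear.*

*Proof.* For each $z\in S$ there is $\delta(z)>0$ such that only pieces vanishing at $z$ are active in $B_{\delta(z)}(z)$. By (4), $f(u)+V(z-u)=0$ for all $u$ in this ball and all $V\in\partial f(u)$. Thus, if $x_k$ lies in the ball, Lemma 4 applies with $\nu=0$ and $\theta=1/2$. By Lemma 3(a), the distance to $z$ decreases from that iteration on.

Take $\delta:=\delta(\bar x)$. Then all iterations are well defined, and $d_k:=\|x_k-\bar x\|$ satisfies $d_{k+1}\le\psi_{1/2,0}(t_k)d_k$ with $t_k$ as in (8). If $d_k\to0$, the sequence converges to $\bar x$. Otherwise $\psi_{1/2,0}(t_k)\to1$, so $t_k\to0$. The matrices $V_k$ are bounded, and hence (8) gives $f(x_k)\to0$. The bounded sequence $\{x_k\}$ therefore has a cluster point $x_*\in S$. By the first paragraph, $\|x_k-x_*\|$ is eventually decreasing, so $x_k\to x_*$.

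Now let $C$ be polyhedral. Applying (5) to the functions $g=(f,(f_i)_{i\in I})$, we see that (14) holds at the limit of the sequence. Theorem 8(b) with $c=0$ then applies to a tail of the sequence. ∎

**Remark 7.** Theorem 9 covers the constrained absolute value equation $Ax-|x|=b$, $x\in C$, for every matrix $A$. It also covers every linear complementarity problem written as $\min\{x,Ax+b\}=0$. Already the equation $\min\{\xi,\zeta\}=0$ on $C=\mathbb R^2$ violates, at the origin, both the uniform semismoothness condition of [4] and the requirement that the zeros of each active piece be solutions.

## 5 Sharpness of the results

We examine in turn the projection tolerance, the rate, the forcing terms and the linear solver.

### 5.1 The projection tolerance

With exact Newton steps near a regular semismooth solution, [10, Proposition 1] gives $\|x_{k+1}-\bar x\|\le(\sqrt\theta+o(1))\|x_k-\bar x\|$. One might therefore expect that $1/2$ can be replaced by $1$. This is false for every positive forcing term, even for linear equations.

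**Theorem 10.** *Let $0<\eta<1$ and $\theta>1/2$. There are a positive definite diagonal matrix $A\in\mathbb R^{3\times3}$ and a polytope $C\ni0$ with the following property. For $f(x)=Ax$, $\eta_k\equiv\eta$ and $\theta_k\equiv\theta$, every neighborhood of the solution $0$ contains a periodic sequence of nonzero points generated by Algorithm 1.*

*Proof.* We first construct a closed path in the plane, made of many short steps along an exponential curve and one long step back. We then lift it to a narrow cone in $\mathbb R^3$.

*Constants.* Put $\chi:=\sqrt{1-\eta^2}/\eta$. Since $\theta>1/2$, there is $M>\chi^{-2}$ with $(1+M/2)/(M-\chi^{-2})<\theta$. Define
$$
\varphi(q):=\chi e^{M(1-q)},\qquad G(q):=M\varphi(q)^2-q .
$$
The function $G$ is decreasing and $G(1)>0$. Fix $\bar q>1$ with $G(\bar q)>0$. On $[0,1]$ we have $q\le\varphi(q)^2/\chi^2$, so $G\ge(M-\chi^{-2})\varphi^2$ there. Hence
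$$
0<J:=\int_0^1\frac{(1+Mq)\varphi(q)^2}{G(q)}\,dq<\theta. \tag{15}
$$

*The planar path.* Let $B$ be symmetric and $Bu\ne0$. The first LSQR iterate for $Bs=-Bu$ is $-\alpha B^2u$. The step size $\alpha$ and the relative residual $R$ are given by
$$
\alpha=\frac{\|B^2u\|^2}{\|B^3u\|^2},\qquad R^2=1-\frac{\|B^2u\|^4}{\|Bu\|^2\|B^3u\|^2}. \tag{16}
$$
Take $B=\operatorname{diag}(1,\sigma)$ with $0<\sigma<1$, and $u=u(q):=(\sigma\varphi(q),q)$ with $0\le q\le\bar q$. Then $\|B^iu\|^2=\sigma^2(\varphi(q)^2+\sigma^{2i-2}q^2)$ for $i=1,2,3$. As $\sigma\to0$ we obtain, uniformly in $q$,
$$
1\le\alpha(q)=1+O(\sigma^2),\qquad R(q)^2=\frac{q^2}{\varphi(q)^2+q^2}+O(\sigma^2).
$$
The last fraction is strictly increasing in $q$ and equals $\eta^2$ at $q=1$.

Let $q_0:=0$ and $q_{k+1}:=q_k+\sigma^2G(q_k)$, up to the first index $N$ with $R(q_N)\ge\eta$. While $q_k\le\bar q$, the increments lie between $\sigma^2G(\bar q)$ and $\sigma^2G(0)$. Thus, for small $\sigma$, the index $N\ge1$ exists and $q_N\le\bar q$. Moreover, $N=O(\sigma^{-2})$ and $q_N\to1$ as $\sigma\to0$.

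For $0\le k\le N$, put $u_k:=u(q_k)$ and $\varphi_k:=\varphi(q_k)$. Set $u_{N+1}:=u_0$, and define
$$
w_k:=u_k-\alpha(q_k)B^2u_k\quad(k<N),\qquad w_N:=0,\qquad v_k:=u_{k+1}-w_k\quad(k\le N).
$$
Since $\alpha\ge1$, the first coordinate of each $w_k$ is nonpositive. We claim that, for small $\sigma$, there are numbers $a_0,\dots,a_N$ with sum zero such that
$$
a_k+\langle v_k,u_j\rangle>0,\qquad a_k+\langle v_k,u_{k+1}\rangle<\theta\|w_k-u_k\|^2\qquad(0\le j,k\le N). \tag{17}
$$

Let $k<N$. Using $\varphi_k=\varphi_{k+1}+O(\sigma^2)$, we find, uniformly in $k$,
$$
v_k=\big(\sigma\varphi_{k+1}+O(\sigma^3),\ \ \sigma^2M\varphi_{k+1}^2+O(\sigma^4)\big).
$$
Therefore
$$
\langle v_k,u(q)\rangle=\sigma^2\varphi_{k+1}\big[\varphi(q)+M\varphi_{k+1}q\big]+O(\sigma^4).
$$
The bracket is convex in $q$, and its derivative vanishes at $q_{k+1}$. Consequently,
$$
\langle v_k,u_j-u_{k+1}\rangle\ge-O(\sigma^4),\qquad\langle v_k,u_{k+1}\rangle=\sigma^2(1+Mq_k)\varphi_k^2+O(\sigma^4).
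$$
Set $a_k:=\sigma^3-\langle v_k,u_{k+1}\rangle$ for $k<N$. Since $\|w_k-u_k\|\ge\sigma\varphi(\bar q)$, both inequalities in (17) hold for all $k<N$ when $\sigma$ is small.

The remaining number is determined by the zero sum. It is a Riemann sum up to a vanishing error:
$$
a_N:=-\sum_{k<N}a_k=\sum_{k<N}\frac{(1+Mq_k)\varphi_k^2}{G(q_k)}(q_{k+1}-q_k)+O(\sigma)\longrightarrow J .
$$
Furthermore, $v_N=u_0\to0$ and $\|w_N-u_N\|\to1$. Hence (15) gives (17) for $k=N$. We fix $\sigma$ for which the claim holds.

*The cone.* For $h>0$, let $t_0:=1$ and $t_{k+1}:=t_k\exp(h^2a_k)$. Define the following points of $\mathbb R^3$:
$$
x_k:=t_k(hu_k,1)\quad(k\le N+1),\qquad\hat y_k:=t_k(hw_k,1)\quad(k\le N).
$$
Since the $a_k$ sum to zero, $x_{N+1}=x_0$. As $h\to0$, we have $t_k=1+O(h^2)$ and
$$
x_{k+1}-\hat y_k=\big(hv_k+O(h^3),\ h^2a_k+O(h^4)\big).
$$
It follows that
$$
\langle x_{k+1}-\hat y_k,x_j\rangle=h^2\big(a_k+\langle v_k,u_j\rangle\big)+O(h^4),\qquad
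\|\hat y_k-x_k\|^2=h^2\|w_k-u_k\|^2+O(h^4).
$$
Let $K$ be the convex cone generated by $x_0,\dots,x_N$. Its nonzero elements have a positive first coordinate, so $\hat y_k\notin K$. By (17), we can fix $h$ so small that the points $y_k=\hat y_k$ satisfy
$$
y_k\notin K,\qquad\langle x_{k+1}-y_k,x_j\rangle>0,\qquad\langle x_{k+1}-y_k,x_{k+1}\rangle<\theta\|y_k-x_k\|^2 \tag{18}
$$
for $0\le j,k\le N$. Since $K$ is closed, (18) persists under small perturbations of the points $y_k$.

*The matrix.* Let $A:=\operatorname{diag}(1,\sigma,\gamma)$ with $\gamma>0$, and let $y_k$ be the point produced by Step 1 at $x_k$. We show that $y_k\to\hat y_k$ as $\gamma\to0$. We have
$$
\|A^ix_k\|^2=t_k^2\big(h^2\|B^iu_k\|^2+\gamma^{2i}\big).
$$
By (16), the squared relative residual after one LSQR iteration is $R(q_k)^2+c_k\gamma^2+O(\gamma^4)$, where
$$
c_k=\frac{1-R(q_k)^2}{h^2\|Bu_k\|^2}>0 .
$$
For small $\gamma$, this is below $\eta^2$ if $k<N$ and strictly above $\eta^2$ if $k=N$. Thus $m_k=1$ for $k<N$, and (16) gives $y_k\to\hat y_k$.

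For $k=N$, the second iterate minimizes $\|Ax_N+As\|$ over the span of $A^2x_N$ and $A^4x_N$. Both coordinates of $u_N$ are nonzero and $0<\sigma<1$. Hence, at $\gamma=0$, this span is $\mathbb R^2\times\{0\}$, and $A^3x_N$ and $A^5x_N$ are linearly independent. The minimizer is therefore continuous in $\gamma$ at $0$, where it equals $\hat y_N-x_N$ and has zero residual. So $m_N=2$ for small $\gamma$, and $y_N\to\hat y_N$.

Fix $\gamma>0$ for which (18) holds. For every $z\in K$,
$$
\langle y_k-x_{k+1},z-x_{k+1}\rangle\le\langle x_{k+1}-y_k,x_{k+1}\rangle<\theta\|y_k-x_k\|^2 .
$$
Let $C$ be the polytope formed by the points of $K$ whose third coordinate is at most $1$. Step 1 and the last inequality are invariant under positive scaling. Hence, for every small $\tau>0$, the points $\tau x_0,\dots,\tau x_N$ form a cycle of Algorithm 1 in $C$. ∎

**Remark 8.** Fix $\eta\in(0,1)$. By Theorem 6, Remark 5 and Theorem 10, Algorithm 1 with constant parameters $\eta$ and $\theta$ is locally convergent on all regular semismooth problems if and only if $\theta\le1/2$. The same equivalence holds for nonsingular linear systems on polytopes.

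### 5.2 The rate of convergence

The next result shows that the bound (13) and the threshold $\theta_*(\kappa)$ are optimal for each $\kappa>1$.

**Theorem 11.** *Let $\kappa>1$, $\theta\ge0$ and $0<\rho<\psi_{\theta,0}(\kappa^{-2})$. There are a semismooth function $f:\mathbb R^2\to\mathbb R$ and a polyhedral cone $C$ satisfying (12) at the solution $\bar x=0$, with $\ell=\kappa$ and $\Gamma=1$, for which the following holds. With $\theta_k\equiv\theta$ and any forcing terms, Algorithm 1 can generate sequences that start at nonzero points arbitrarily close to $0$ and satisfy $\|x_{k+1}\|\ge\rho\|x_k\|$ for all $k$. In particular, it can diverge if $\theta>\theta_*(\kappa)$.*

*Proof.* Let $\phi:=\arcsin(1/\kappa)$, $0<\beta<\phi/2$ and $e(\alpha):=(\cos\alpha,\sin\alpha)$. Put
$$
u_\pm:=e(\pm\beta),\qquad n_\pm:=e\big(\pm(\beta-\phi+\pi/2)\big).
$$
Let $C$ be the cone generated by $u_+$ and $u_-$, and let
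$$
f(x):=\max\{\|x\|/\kappa,\ \langle n_+,x\rangle,\ \langle n_-,x\rangle\}.
$$
This function is $1$-Lipschitz, positively homogeneous and convex, hence semismooth. It satisfies (12).

At $x=u_+$ we have $f(x)=\sin\phi=\langle n_+,x\rangle$, so we may choose $V=n_+^T$. LSQR solves the single linear equation in one iteration and gives
$$
y=x-(\sin\phi)\,n_+=(\cos\phi)\,e(\beta-\phi)\notin C .
$$
Let $\lambda$ be the larger root of
$$
\lambda^2-\lambda\cos\phi\cos(\phi-2\beta)=\theta\sin^2\phi,
$$
and put $w:=\lambda u_-$. Since $\lambda\ge\cos\phi\cos(\phi-2\beta)$, we have $\langle w-y,u_-\rangle\ge0$ and
$$
\langle w-y,u_+\rangle=\lambda\cos2\beta-\cos^2\phi\ge\cos\phi\,\sin(\phi-2\beta)\sin2\beta\ge0 .
$$
Thus, for all $z\in C$,
$$
\langle y-w,z-w\rangle\le\langle w-y,w\rangle=\theta\sin^2\phi=\theta\|y-x\|^2,
$$
so $w\in P_C(y,x,\theta)$. By symmetry and homogeneity, the iterates can alternate between the two edges of $C$, at any scale, with $\|x_{k+1}\|=\lambda\|x_k\|$. Finally, $\lambda\to\psi_{\theta,0}(\kappa^{-2})$ as $\beta\uparrow\phi/2$. The last assertion follows from Lemma 3(c). ∎

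### 5.3 The forcing terms and the linear solver

At a singular solution, solving the linear systems too accurately can destroy convergence. The following example shows that the lower bound on $\eta_k$ in Theorem 8(b) has the right order for $\mu=1$.

**Example 1.** Let $C=\mathbb R^2_+$ and $f(\xi,\zeta)=\big(\xi+\zeta,\ \xi(\xi+\zeta)\big)$. Then $S=\{0\}$ and $\|x\|\le\|f(x)\|$ on $C$, although $f'(0)$ is singular. By Theorem 8(b), the rule $\eta_k=c\|f(x_k)\|$ gives local convergence when $c$ is large.

At $x=(t,0)$ with $t>0$, we have
$$
f(x)=t\begin{pmatrix}1\\t\end{pmatrix},\qquad V=f'(x)=\begin{pmatrix}1&1\\2t&t\end{pmatrix},\qquad VV^Tf(x)=t\begin{pmatrix}2+3t^2\\3t+5t^3\end{pmatrix}.
$$
The relative residual after one LSQR iteration is the sine of the angle between $f(x)$ and $VV^Tf(x)$. It equals $t/2+O(t^3)$, whereas $\|f(x)\|=t+O(t^3)$. Suppose that $\eta_k\le c\|f(x_k)\|$ with $c<1/2$. For small $t$, LSQR then performs a second iteration and returns the Newton point $y=(t,-t)$. Its exact projection is $x$, so the method stalls at points arbitrarily close to the solution.

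Finally, we show that the condition number in (3) cannot be removed for a general linear solver. The obstruction is the familiar mismatch between the Newton metric and the Euclidean projection [3]. For exact projections it can be quantified precisely.

**Theorem 12.** *Let $\kappa>1$ and $\eta_*:=2\kappa/(1+\kappa^2)$. Consider the method in which $y_k$ is any point satisfying (2) with $\eta_k\equiv\eta$, and $x_{k+1}$ is its exact projection onto $C$.*

*(a) If $\eta<\eta_*$, the method is locally convergent to $\bar x\in S$ whenever $f$ is continuously differentiable and $f'(\bar x)$ is nonsingular with condition number $\kappa$.*

*(b) If $\eta_*\le\eta<1$, there is a linear system on $C=\mathbb R^2_+$ with condition number $\kappa$ on which the method, with $y_k$ computed by GMRES, stalls arbitrarily close to the solution.*

*Proof.* (a) Translate so that $\bar x=0$, and put $A:=f'(0)$. By (2),
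$$
\|f'(x_k)y_k\|\le\eta\|f(x_k)\|+\|f(x_k)-f'(x_k)x_k\|,
$$
so $\|Ay_k\|\le(\eta+o(1))\|Ax_k\|$ as $x_k\to0$. Since $0\in C$, the projection $w=x_{k+1}$ satisfies
$$
\|w\|^2\le\langle y_k,w\rangle\le\|Ay_k\|\,\|A^{-T}w\| .
$$
The Kantorovich inequality [14], applied to $A^TA$, states that $\|Aw\|\,\|A^{-T}w\|\le\|w\|^2/\eta_*$. Therefore
$$
\|Ax_{k+1}\|\le\|Ay_k\|/\eta_*\le(\eta/\eta_*+o(1))\|Ax_k\|,
$$
which proves local convergence.

(b) Put $c:=\sqrt{1-\eta_*^2}=(\kappa^2-1)/(\kappa^2+1)$, and let $f(x)=Ax$ with
$$
A=\begin{pmatrix}0&\eta_*\\1&c\end{pmatrix}.
$$
The eigenvalues of $A^TA$ are $1\pm c$, so $A$ has condition number $\kappa$. At $x=(t,0)$ with $t>0$, the first GMRES iterate minimizes $\|f(x)+As\|$ over the multiples $s$ of $f(x)=(0,t)$. It is $s=(0,-ct)$, and its relative residual is $\eta_*\le\eta$. Hence $y=(t,-ct)$ is accepted, and its projection is $x$. ∎

## 6 Conclusions

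The residual test (2) alone does not determine the behavior of a projected inexact Newton method. A general solver needs a forcing term of the order of the reciprocal of the condition number. LSQR instead reduces the Euclidean distance to suitable solutions, by an amount that pays for a projection with tolerance up to $1/2$, and in the worst case for no more. As a result, the method implemented in [6] converges locally for every fixed forcing term in $(0,1)$, and it extends to singular and nonisolated solutions without modification.

Our results are local and assume exact arithmetic and unpreconditioned LSQR. The lower bounds in Theorems 10 and 11 use the freedom allowed by Definition 4. We do not know whether a particular projection procedure, such as the conditional gradient method, admits a larger tolerance.

## References

[1] R. Behling, A. Fischer, G. Haeser, A. Ramos, K. Schönefeld. On the constrained error bound condition and the projected Levenberg–Marquardt method. *Optimization* 66 (2017), 1397–1411.

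[2] R. Behling, A. Fischer, M. Herrich, A. Iusem, Y. Ye. A Levenberg–Marquardt method with approximate projections. *Comput. Optim. Appl.* 59 (2014), 5–26.

[3] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.* 20 (1982), 221–246.

[4] V. Charisopoulos, D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[6] F. R. de Oliveira, O. P. Ferreira. Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations. arXiv:1810.11640, 2018.

[7] F. R. de Oliveira, O. P. Ferreira, G. N. Silva. Newton's method with feasible inexact projections for solving constrained generalized equations. *Comput. Optim. Appl.* 72 (2019), 159–177.

[8] R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982), 400–408.

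[9] A. Fischer, A. F. Izmailov, M. V. Solodov. The Levenberg–Marquardt method: an overview of modern convergence theories and more. *Comput. Optim. Appl.* 89 (2024), 33–67.

[10] D. S. Gonçalves, M. L. N. Gonçalves, F. R. Oliveira. Levenberg–Marquardt methods with inexact projections for constrained nonlinear systems. arXiv:1908.06118, 2019.

[11] M. L. N. Gonçalves, J. G. Melo. A Newton conditional gradient method for constrained nonlinear systems. *J. Comput. Appl. Math.* 311 (2017), 473–483.

[12] M. Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. *Numer. Funct. Anal. Optim.* 18 (1997), 971–993.

[13] M. R. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.

[14] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[15] C. Kanzow, N. Yamashita, M. Fukushima. Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. *J. Comput. Appl. Math.* 172 (2004), 375–397.

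[16] J. M. Martínez, L. Qi. Inexact Newton methods for solving nonsmooth equations. *J. Comput. Appl. Math.* 60 (1995), 127–145.

[17] C. C. Paige, M. A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Software* 8 (1982), 43–71.

[18] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9 (1969), 14–29.

[19] A. Rieder. Inexact Newton regularization using conjugate gradients as inner iteration. *SIAM J. Numer. Anal.* 43 (2005), 604–622.

[20] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* 14 (1981), 206–214.

[21] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
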